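\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Remark}{Remark}
\newtheorem{Problem}{Problem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\col}{\operatorname{col}}

\title{\LARGE\bf Cooperative Output Regulation of Discrete-Time Linear Multi-Agent Systems with an Unknown Leader: A Sharp Condition on the Switching Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study cooperative output regulation of discrete-time linear multi-agent systems over directed switching networks. The leader may have arbitrary eigenvalues and transmits only its current output. The followers know a bound on its order, but none of them knows its system matrix. We first construct an adaptive distributed observer which, without noise, becomes exact in finite time, provided that the network stays recurrently connected when the leader is silenced at the instants where any two distinct periodic leaders agree. Under this condition, we then solve the problem for stabilizable and detectable followers with solvable regulator equations. For a class of pure tracking followers, the condition is necessary for any control law that works from every initial time. Finally, we derive a sharp density threshold, treat leaders of unknown order using unbounded memory, and prove a linear noise bound under a uniform version of the condition for compact sets of nonsingular, observable and nonresonant leaders.
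\end{abstract}

\section{Introduction}

Cooperative output regulation asks a group of followers to track references and reject disturbances produced by a leader which only some of them can hear. The distributed observer of \cite{su} solves this problem when all followers know the leader's system matrix $S$. The adaptive distributed observer of \cite{cai} needs $S$ only at the children of the leader. Huang \cite{huang} developed the discrete-time theory for the leader
\begin{equation}\label{leader}
v(t+1)=Sv(t),\qquad v\in\R^q .
\end{equation}
Theorems 1 and 2 of \cite{huang} require a static network, a matrix $S$ of spectral radius at most one, a leader that transmits both $v$ and $S$, and uniquely solvable regulator equations. The gains must also be tuned to $S$ and to the spectrum of the network.

Several of these requirements have since been relaxed. Rank-deficient regulator equations were treated in \cite{liu18a}, and the observer was improved in \cite{liu18b}. Jointly connected networks were handled in \cite{liu21}, still for spectral radius at most one and with $S$ transmitted. When $S$ is known, arbitrary eigenvalues can be handled by means of the age of information \cite{mitra}. A continuous-time linear design in \cite{chen} also uses $S$, and tolerates a degree of instability that depends on the network. Uncertain leaders over jointly connected networks were studied in \cite{liu24} and, for neutrally stable discrete-time leaders, in \cite{liu25}. These last two designs first feed the leader's output to an estimator, and then distribute the state of that estimator.

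In all of these works, a model of the leader is available, or is learned, before the switching links are crossed. Here we consider a leader that is merely observed from time to time, possibly by a different follower each time. Joint connectivity is then insufficient. For instance, the signals $1$ and $(-1)^t$ look the same if they are observed only at even instants.

We determine which networks suffice, and make three contributions. Firstly, we show that periodic leaders are the only obstruction: a network that separates all periodic leaders of order $q$ separates all leaders of order $q$, including exponentially growing ones. Secondly, on every such network we solve the regulation problem by state feedback and by output feedback, each follower using only $q$ and its own model, and we prove a converse for pure tracking followers (Theorems \ref{thm1}--\ref{thm3}). On a static graph the condition is the spanning tree assumption of \cite{huang}, so the solvability result of that paper is recovered without the requirements listed above. Thirdly, we give sharp arithmetic tests for the condition, and extend the design to leaders of unknown order and, under additional assumptions, to noisy measurements (Theorems \ref{thm4}--\ref{thm6}). The price is a discontinuous control law which, on an irregular network, has to solve polynomial equations.

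The use of time stamps to discard old information comes from \cite{mitra}. For systems with a \emph{known} matrix, the Skolem--Mahler--Lech theorem was applied to observability under data losses in \cite{jungers}, and the role of roots of unity was analyzed in \cite{park}. The form of the feedback laws is that of \cite{su,huang}.

{\bf Notation.} $\Z^+$ is the set of nonnegative integers, and time intervals consist of integers. $\sigma(S)$ and $\chi_S$ are the set of eigenvalues and the characteristic polynomial of $S$. The symbol $\col$ stacks its arguments, and $z$ is the forward shift. A periodic sequence $d:\Z\to\R^p$ has a unique expansion $d(t)=\sum_\omega d_\omega\omega^t$ over roots of unity. Its \emph{spectrum} is $\{\omega:d_\omega\ne0\}$. For a finite set $\Omega$ of roots of unity, let
\[
\delta_\Omega(d)=|\Omega|-\operatorname{rank}\{d_\omega:\omega\in\Omega\}.
\]
Adding one element to $\Omega$ increases $\delta_\Omega(d)$ by $0$ or $1$. A set is \emph{self-conjugate} if it is closed under complex conjugation.

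\section{Problem Formulation}

Let the output of (\ref{leader}) be
\[
w=Wv,\qquad W=[I_p\ \ 0],\qquad 1\le p\le q,
\]
and let the followers be
\begin{equation}\label{plant}
\begin{aligned}
x_i(t+1)&=A_ix_i+B_iu_i+E_iw\\
e_i(t)&=C_ix_i+D_iu_i+F_iw\\
y_{mi}(t)&=C_{mi}x_i+D_{mi}u_i+F_{mi}w
\end{aligned}
\end{equation}
for $i=1,\dots,N$. The state $x_i$, input $u_i$, regulated output $e_i$ and measurement $y_{mi}$ have arbitrary dimensions. The setting of \cite{huang} is $p=q$. Any other output matrix, known or not, can be accommodated by adjoining the output to the leader's state.

A \emph{leader signal} of order $q$ on $[s,\infty)$ is a sequence $WS^{t-s}v$ with $S\in\R^{q\times q}$ and $v\in\R^q$. Padding with zeros shows that it is also a leader signal of every larger order. Thus $q$ is only an upper bound.

The network is an arbitrary sequence of digraphs $\cG(t)$, $t\in\Z^+$, on $\{0,1,\dots,N\}$, where node $0$ is the leader. Let $\cN_i(t)$ be the set of nodes with an edge into $i$ at time $t$. We allow all control laws
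\begin{equation}\label{law}
\begin{aligned}
u_i(t)&=k_i(t,\zeta_i)\\
\zeta_i(t+1)&=g_i\big(t,\zeta_i,y_{mi},(\zeta_j,y_{mj})_{j\in\cN_i(t)}\big)
\end{aligned}
\end{equation}
in which node $0$ supplies only $y_{m0}=w$. For state feedback, $y_{mi}=x_i$ and $k_i$ may also depend on $x_i$. The state spaces and the maps $k_i,g_i$ are arbitrary, except that they must not depend on $S$ or $v$.

\begin{Problem}\label{prob}
Given $q$, find a control law (\ref{law}) such that, for every $S$ satisfying Assumption \ref{a3} below, every initial time $t_0\in\Z^+$ and all initial states, $e_i(t)\to0$ for all $i$, and all $x_i$ and $u_i$ are bounded whenever $w$ is bounded.
\end{Problem}

\begin{Assumption}\label{a1}
Each pair $(A_i,B_i)$ is stabilizable.
\end{Assumption}

\begin{Assumption}\label{a2}
Each pair $(C_{mi},A_i)$ is detectable.
\end{Assumption}

\begin{Assumption}\label{a3}
For each $i$, the regulator equations
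\begin{equation}\label{reg}
\begin{aligned}
X_iS&=A_iX_i+B_iU_i+E_iW\\
0&=C_iX_i+D_iU_i+F_iW
\end{aligned}
\end{equation}
have a solution $(X_i,U_i)$ that vanishes on the unobservable subspace of $(W,S)$.
\end{Assumption}

The last clause is void if $(W,S)$ is observable, in particular if $p=q$. By \cite[Theorem 1.9]{book}, applied to the observable quotient of $(W,S)$, Assumption \ref{a3} holds whenever each matrix
\begin{equation}\label{rosen}
\begin{bmatrix}A_i-\lambda I&B_i\\ C_i&D_i\end{bmatrix}
\end{equation}
has full row rank for all $\lambda\in\sigma(S)$.

To state the condition on the network, call $Z\subset\Z$ an \emph{alias set} if
\[
Z=\{t:w(t)=w'(t)\}
\]
for two distinct periodic leader signals $w,w'$ of order $q$, extended periodically to $\Z$. Alias sets are periodic proper subsets of $\Z$, their translates are alias sets, and the empty set is one. Let $\cG^Z(t)$ be $\cG(t)$ with the edges leaving node $0$ deleted whenever $t\in Z$.

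\begin{Assumption}\label{a4}
For every alias set $Z$ and every $s\in\Z^+$, all followers are reachable from node $0$ in $\bigcup_{t\ge s}\cG^Z(t)$.
\end{Assumption}

For uniform statements we use the following stronger version.

\begin{Assumption}\label{a5}
For every alias set $Z$ there is $T_Z$ such that, for every $s\in\Z^+$, all followers are reachable from node $0$ in $\bigcup_{s\le t<s+T_Z}\cG^Z(t)$.
\end{Assumption}

\begin{Remark}
If every $\cG(t)$ has a spanning tree rooted at $0$, then Assumption \ref{a5} holds for all $q$, with $T_Z$ a period of $Z$. This covers \cite{huang}. An estimator attached to the leader, as in \cite{liu25}, corresponds to an extra node that always hears the leader and takes over its outgoing edges. With such a node, joint connectivity also implies Assumption \ref{a5} for all $q$.
\end{Remark}

Let $\cT_i(t)$ be the set of instants $\tau$ for which $w(\tau)$ can be relayed to follower $i$ by time $t$. That is, $\cT_i(0)=\emptyset$ and
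\begin{equation}\label{flood}
\cT_i(t+1)=\cT_i(t)\cup\bigcup_{j\in\cN_i(t)}\cT_j(t),\qquad \cT_0(t)=\{t\}.
\end{equation}
Let $\cT_i=\bigcup_t\cT_i(t)$. Call $\cT\subset\Z^+$ \emph{rich} if $\cT\setminus Z$ is infinite for every alias set $Z$.

Assumption \ref{a4} holds if and only if every $\cT_i$ is rich. Indeed, under Assumption \ref{a4}, the edges that occur infinitely often in $\cG^Z$ contain a path from $0$ to $i$. Infinitely many samples taken outside $Z$ can be relayed along this path. Conversely, the relay path of a sample taken at $\tau\ge s$, $\tau\notin Z$, lies in $\bigcup_{t\ge s}\cG^Z(t)$.

\section{Adaptive Distributed Observer}

The observer of \cite{huang} averages estimates of $S$ and $v$. Since no agent now supplies $S$, our followers exchange a few samples of $w$ instead.

Call a finite nonempty set $P\subset\Z$ \emph{determining} if any two leader signals on $[\min P,\infty)$ that agree on $P$ also agree at all $t>\max P$. Translates and finite supersets of determining sets are determining.

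Follower $i$ keeps a finite \emph{record} $R_i(t)$ of vectors in $\R^p$ with distinct time stamps $\tau<t$. It is enough to store the ages $t-\tau$, so no common clock is needed. Let $P_i(t)$ be the set of stamps. The initial record $R_i(t_0)$ is arbitrary and may contain false data. Our observer candidate is
\begin{equation}\label{obs}
R_i(t+1)=\operatorname{trim}\Big(R_i(t)\cup\bigcup_{j\in\cN_i(t)}R_j(t)\Big),
\end{equation}
where $R_0(t)$ consists of $w(t)$ with stamp $t$. Among entries with the same stamp, the follower keeps its own if it has one, and otherwise any one. The map $\operatorname{trim}$ repeatedly deletes the oldest entry, as long as the remaining stamps form a determining set.

The output of the observer at time $t$ is a leader signal $\hat w_{i,t}$ on $[\min P_i(t),\infty)$ that interpolates $R_i(t)$, selected by any fixed rule. If the record is empty or has no interpolant, let $\hat w_{i,t}=0$.

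To analyze (\ref{obs}), we first describe the alias sets.

\begin{Lemma}\label{l1}
(i) A periodic $w:\Z\to\R^p$ with spectrum $\Lambda$ is a leader signal if and only if $\delta_\Lambda(w)\le q-p$. In this case $|\Lambda|\le q$, and $w$ is generated by some $S$ whose eigenvalues are roots of unity.

(ii) A periodic $d:\Z\to\R^p$ is a difference of two periodic leader signals if and only if its spectrum is contained in the union of three disjoint self-conjugate sets $\Omega_0,\Omega_1,\Omega_2$ of roots of unity such that
\begin{equation}\label{harm}
|\Omega_0|+|\Omega_k|\le q,\quad \delta_{\Omega_k}(d)\le q-p,\quad k=1,2.
\end{equation}
\end{Lemma}

\begin{Proof}
Part (i). Let $w(t)=WS^tv$, and let $v_\lambda$ be the component of $v$ in the generalized eigenspace of $\lambda$. Uniqueness of exponential polynomial expansions gives $w_\omega=Wv_\omega$ for $\omega\in\Lambda$. These $v_\omega$ are linearly independent, and $\dim\ker W=q-p$. Hence $\delta_\Lambda(w)\le q-p$ and $|\Lambda|\le q$.

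Conversely, the real scalar sequences with spectrum in $\Lambda$ form a shift-invariant space of dimension $|\Lambda|$. The components of $w$ span a subspace of codimension $\delta_\Lambda(w)\le q-p$. Append $q-p$ members of the space to $w$ to obtain a periodic $v$ whose components span it. Then $v(t+1)=Sv(t)$ for some real $S$. If $S$ is chosen as the identity on a complement of $\operatorname{span}\{v(t):t\in\Z\}$, a power of $S$ equals $I$.

Part (ii). If $d=w-w'$ with spectra $\Lambda,\Lambda'$, take $\Omega_0=\Lambda\cap\Lambda'$, $\Omega_1=\Lambda\setminus\Lambda'$ and $\Omega_2=\Lambda'\setminus\Lambda$, and apply Part (i).

Conversely, split $d=d^0+d^1+d^2$ according to the three sets. Let $h$ range over the $\R^p$-valued sequences with spectrum in $\Omega_0$, and put
\[
w=d^1+h,\qquad w'=-d^2+h-d^0.
\]
For generic $h$, the Fourier coefficients of $w$ have rank $\min\{p,|\Omega_0|+|\Omega_1|-\delta_{\Omega_1}(d)\}$. Therefore
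\[
\delta_{\Omega_0\cup\Omega_1}(w)=\max\{|\Omega_0|+|\Omega_1|-p,\ \delta_{\Omega_1}(d)\}\le q-p.
\]
The analogous bound holds generically for $w'$. By Part (i), both are leader signals for some $h$, and $d=w-w'$.
\end{Proof}

The next lemma passes from periodic leaders to arbitrary ones. It uses the Skolem--Mahler--Lech theorem \cite{lech}: the zero set of a complex sequence satisfying a linear recurrence with constant coefficients is the union of a finite set and finitely many arithmetic progressions.

\begin{Lemma}\label{l2}
Let $d:\Z^+\to\R^p$ satisfy
\begin{equation}\label{quasi}
\chi_{S'}(z)d(t)=WS^tx,\qquad \chi_S(z)d(t)=W(S')^tx'
\end{equation}
for some $S,S'\in\R^{q\times q}$ and $x,x'\in\R^q$. If $d$ vanishes on a rich set $\cT$, then $d(t)=0$ for all $t\ge2q$.
\end{Lemma}

\begin{Proof}
Since $\chi_S(z)\chi_{S'}(z)d=0$, we have
\[
d(t)=\sum_{\lambda\in\Lambda}\pi_\lambda(t)\lambda^t,\qquad t\ge2q,
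\]
where $\Lambda\subset(\sigma(S)\cup\sigma(S'))\setminus\{0\}$ is self-conjugate and the $\pi_\lambda$ are nonzero vector polynomials with $\pi_{\bar\lambda}=\overline{\pi_\lambda}$. Suppose that $\Lambda\ne\emptyset$.

Apply the Skolem--Mahler--Lech theorem to each component. For large $t$, the zero set of $d$ coincides with a set $Z_0\subset\Z$ of some period $m$. Thus $\cT\setminus Z_0$ is finite. We obtain a contradiction by showing that $Z_0$ lies in an alias set.

Let $k$ be the largest degree of the $\pi_\lambda$, and let $c_\lambda$ be the coefficient of $t^k$ in $\pi_\lambda$. Fix $\lambda_0$ with $c_{\lambda_0}\ne0$, and let
\[
\Lambda_0=\{\lambda\in\Lambda:\lambda^m=\lambda_0^m,\ c_\lambda\ne0\},\qquad \Gamma=\Lambda_0\cup\overline{\Lambda_0}.
\]
For $r\in Z_0$, $d(r+mn)=0$ for all large $n$. The coefficient of $n^k(\lambda_0^m)^n$ in this identity gives
\begin{equation}\label{vanish}
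\sum_{\lambda\in\Lambda_0}c_\lambda\lambda^r=0,\qquad r\in Z_0.
\end{equation}

We now map $\Gamma$ to roots of unity. If $\lambda_0^m$ is real, then $\Gamma=\Lambda_0$, and we let $\phi(\lambda)=\lambda/|\lambda_0|$. Otherwise $\Lambda_0$ and $\overline{\Lambda_0}$ are disjoint, and we let
\[
\phi(\lambda)=e^{\pi\sqrt{-1}/(2m)}\lambda/\lambda_0,\quad \phi(\bar\lambda)=\overline{\phi(\lambda)},\quad\lambda\in\Lambda_0 .
\]
Here $\phi^m$ equals $\sqrt{-1}$ on $\Lambda_0$ and $-\sqrt{-1}$ on $\overline{\Lambda_0}$. In both cases $\phi$ is injective, commutes with conjugation, and is a constant multiple of $\lambda$ on $\Lambda_0$. Hence
\[
\tilde d(t)=\sum_{\lambda\in\Gamma}c_\lambda\phi(\lambda)^t
\]
is real, periodic and nonzero, and it vanishes on $Z_0$ by (\ref{vanish}).

Let $\Gamma_1=\Gamma\setminus\sigma(S')$, $\Gamma_2=\Gamma\setminus\sigma(S)$ and $\Gamma_0=\Gamma\cap\sigma(S)\cap\sigma(S')$. Since $\Gamma_0\cup\Gamma_1\subset\sigma(S)$, we have $|\Gamma_0|+|\Gamma_1|\le q$. For $\lambda\in\Gamma_1$, compare the coefficients of $t^k\lambda^t$ in the first equation of (\ref{quasi}). This gives
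\[
0\ne\chi_{S'}(\lambda)c_\lambda=Wa_\lambda
\]
with $a_\lambda$ in the generalized eigenspace of $S$ at $\lambda$. The $a_\lambda$ are linearly independent, so $\{c_\lambda:\lambda\in\Gamma_1\}$ has rank at least $|\Gamma_1|-(q-p)$. The same argument applies to $\Gamma_2$. Thus $\tilde d$ satisfies (\ref{harm}) with the sets $\phi(\Gamma_0),\phi(\Gamma_1),\phi(\Gamma_2)$. By Lemma \ref{l1}, its zero set is an alias set, and it contains $Z_0$.
\end{Proof}

For a leader signal $w=Wv$, define
\begin{equation}\label{stack}
\eta(t)=\col(w(t),\dots,w(t+q-p))=Ov(t),
\end{equation}
where $O=\col(W,WS,\dots,WS^{q-p})$. Then $w=J\eta$ with $J=[I_p\ 0]$, and $\eta=v$ if $p=q$. The rank of $\col(W,\dots,WS^k)$ starts at $p$ and increases strictly with $k$ until it becomes constant. Hence $\ker O$ is the unobservable subspace, and $OS=\Phi O$ for some $\Phi$. Together with the Cayley--Hamilton theorem, this gives
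\begin{equation}\label{phi}
\begin{aligned}
\eta(t+1)&=\Phi\eta(t),\\
\mathcal Y_t&:=\operatorname{span}\{\eta(\tau):\tau\ge t\}\\
&\phantom{:}=\operatorname{span}\{\eta(t),\dots,\eta(t+q-1)\}.
\end{aligned}
\end{equation}

\begin{Lemma}\label{l3}
(i) Every rich set contains a determining set.

(ii) Any $2q-p+1$ consecutive integers form a determining set.
\end{Lemma}

\begin{Proof}
Part (i). Translate the rich set $\cT$ so that $\min\cT=0$. The entries of
\[
d(t)=WS^tv-W(S')^tv',\qquad t\in\cT,
\]
are polynomials in $(S,v,S',v')$. By Hilbert's basis theorem, there is a finite $P\subset\cT$ such that $d=0$ on $P$ implies $d=0$ on $\cT$. Enlarge $P$ within $\cT$ so that $0\in P$ and $\max P\ge2q$. The sequence $d$ satisfies (\ref{quasi}) with $x=\chi_{S'}(S)v$ and $x'=-\chi_S(S')v'$. Hence $P$ is determining by Lemma \ref{l2}.

Part (ii). This is the classical partial realization argument. If $w=w'$ on $[0,2q-p]$, then $\eta=\eta'$ on $[0,q]$. By (\ref{phi}), $\Phi=\Phi'$ on $\mathcal Y_0$. Induction gives $\eta(t)=\eta'(t)$ for all $t\ge0$.
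\end{Proof}

We can now prove that (\ref{obs}) is an observer.

\begin{Lemma}\label{l4}
Let $S$, $t_0$, $v(t_0)$ and the initial records be arbitrary.

(i) Under Assumption \ref{a4}, for each $i$ there is $t_1$ such that
\begin{equation}\label{exact}
\hat w_{i,t}(\tau)=w(\tau)\qquad\text{for all }\tau\ge t\ge t_1 .
\end{equation}

(ii) Under Assumption \ref{a5}, one can take $t_1=t_0+M$, where $M$ depends only on $p$, $q$ and the network. For $t\ge t_1$, $P_i(t)$ is a determining subset of $[t-M,t-1]$.

(iii) If the graph is static and follower $i$ is at distance $r_i$ from the leader, one can take $t_1=t_0+r_i+2q-p$. For $t\ge t_1$, the record has at most $2q-p+1$ entries.
\end{Lemma}

\begin{Proof}
Fix $s\ge t_0$. We claim that, for all $i$ and $t\ge t_0$, either

(a) $P_i(t)$ is a determining subset of $[s,\infty)$, or

(b) $P_i(t)\supset\cT_i(t)\cap[s,\infty)$.

\noindent At $t=t_0$, (b) holds trivially. For the induction step, let $Q$ be the set of stamps in (\ref{obs}) before trimming. If $Q\cap[s,\infty)$ is determining, trimming removes all stamps below $s$ and leaves a determining set. So (a) holds at $t+1$. Otherwise none of the merged follower records satisfies (a). They all satisfy (b), and (\ref{flood}) gives $Q\supset\cT_i(t+1)\cap[s,\infty)$. In this case trimming cannot remove a stamp in $[s,\infty)$, so (b) holds at $t+1$.

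The second case cannot occur if $\cT_i(t+1)\cap[s,\infty)$ is determining. We have therefore proved
\begin{equation}\label{key}
\cT_i(t)\cap[s,\infty)\text{ is determining}\ \Longrightarrow\ \text{(a)}.
\end{equation}
Every entry of $R_i(t)$ with stamp at least $t_0$ is a true sample, and its stamp belongs to $\cT_i(t)$. Thus (a) implies that $w$ interpolates the record and that $\hat w_{i,t}=w$ on $[t,\infty)$.

Part (i). The set $\cT_i\cap[t_0,\infty)$ is rich. Apply Lemma \ref{l3}(i) and (\ref{key}) with $s=t_0$.

Part (ii). By (\ref{key}) with $s=t-M$, it suffices to find $M$ such that $\cT_i(s+M)\cap[s,\infty)$ is determining for all $i$ and $s$. If there is none, then for some $i$ and every $n$ there is $s_n$ for which $\cT_i(s_n+n)\cap[s_n,\infty)$ is not determining. There are finitely many digraphs on $N+1$ nodes, so a subsequence of the networks $\cG(s_n+\cdot)$ converges pointwise to a network $\cG^*$.

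An alias set $Z$ has finitely many translates. Hence all the shifted networks, and therefore $\cG^*$, satisfy Assumption \ref{a5} with the window $\max_rT_{Z+r}$. By Lemma \ref{l3}(i), the set $\cT_i^*(n_0)$ associated with $\cG^*$ is determining for some $n_0$. For large $n$ in the subsequence,
\[
\cT_i(s_n+n_0)\cap[s_n,\infty)=s_n+\cT_i^*(n_0),
\]
which contradicts the choice of $s_n$.

Part (iii). Here $\cT_i(t)=[0,t-r_i]$. Apply Lemma \ref{l3}(ii) and (\ref{key}) with $s=t-r_i-2q+p$.
\end{Proof}

\begin{Remark}
For $p=q$ and a static graph, the record eventually holds at most $q^2+q$ real numbers besides the ages, as many as the observer of \cite{huang}. For $p=q$ and consecutive stamps, an interpolant is generated by $V_+V_-^\dagger$, where $V_-$ and $V_+$ list all samples but the last and all but the first. In general, both the test in $\operatorname{trim}$ and the interpolation are finite semialgebraic problems, solvable by quantifier elimination. We make no claim of computational efficiency. Under Assumption \ref{a4} alone, the length of the record need not be bounded.
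\end{Remark}

\section{Main Result}

The observer recovers $w$ but need not recover $S$, since no excitation is assumed. The matrix generating $\hat w_{i,t}$ may vary with $t$ and may violate Assumption \ref{a3}. We therefore solve the regulator equations only along the predicted trajectory.

Form $\hat\eta_{i,t}$ from $\hat w_{i,t}$ as in (\ref{stack}), and let
\begin{align*}
\eta_i(t)&=\hat\eta_{i,t}(t),\\
Y_i(t)&=[\hat\eta_{i,t}(t)\ \cdots\ \hat\eta_{i,t}(t+q-1)],\\
Y_i^+(t)&=[\hat\eta_{i,t}(t+1)\ \cdots\ \hat\eta_{i,t}(t+q)].
\end{align*}
Let $(\hat X_i(t),\hat U_i(t))$ be the least-squares solution of least Frobenius norm of the linear equations
\begin{equation}\label{datareg}
\begin{aligned}
XY_i^+(t)&=(A_iX+B_iU+E_iJ)Y_i(t)\\
0&=(C_iX+D_iU+F_iJ)Y_i(t).
\end{aligned}
\end{equation}

\begin{Lemma}\label{l5}
Suppose that Assumption \ref{a3} and (\ref{exact}) hold. Then, for $t\ge t_2=\max\{t_1,t_0+q\}$, the pair $(\hat X_i(t),\hat U_i(t))$ is constant, and $\bar x_i=\hat X_i\eta$ and $\bar u_i=\hat U_i\eta$ satisfy
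\begin{equation}\label{steady}
\begin{aligned}
\bar x_i(t+1)&=A_i\bar x_i+B_i\bar u_i+E_iw\\
0&=C_i\bar x_i+D_i\bar u_i+F_iw.
\end{aligned}
\end{equation}
\end{Lemma}

\begin{Proof}
For $t\ge t_1$, (\ref{phi}) shows that (\ref{datareg}) holds if and only if
\[
X\Phi-A_iX-B_iU-E_iJ\quad\text{and}\quad C_iX+D_iU+F_iJ
\]
vanish on $\mathcal Y_t$. Equivalently, $(X\eta,U\eta)$ satisfies (\ref{steady}) on $[t,\infty)$.

By Assumption \ref{a3}, $X_iv(t)$ and $U_iv(t)$ are fixed linear functions of finitely many of the vectors $w(t+k)=J\Phi^k\eta(t)$. They are therefore fixed linear functions of $\eta(t)$. Since they satisfy (\ref{steady}), the equations (\ref{datareg}) are solvable.

Finally, $\mathcal Y_{t+1}=\Phi\mathcal Y_t\subset\mathcal Y_t$ and $\dim\mathcal Y_{t_0}\le q$, so $\mathcal Y_t$ is constant for $t\ge t_0+q$. Thus, for $t\ge t_2$, the solution set of (\ref{datareg}) is a fixed nonempty affine space, and its element of least norm is constant.
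\end{Proof}

Choose $K_i$ such that $A_i+B_iK_i$ is Schur, and let
\begin{equation}\label{sf}
u_i=K_ix_i+\big(\hat U_i(t)-K_i\hat X_i(t)\big)\eta_i(t).
\end{equation}

\begin{Theorem}\label{thm1}
Under Assumptions \ref{a1} and \ref{a4}, the state feedback law (\ref{obs}), (\ref{datareg}), (\ref{sf}) solves Problem \ref{prob}. For every $S$ satisfying Assumption \ref{a3}, whatever its eigenvalues, $e_i(t)\to0$ exponentially. If $A_i+B_iK_i$ is nilpotent, $e_i$ vanishes after finitely many steps.
\end{Theorem}

\begin{Proof}
By Lemmas \ref{l4} and \ref{l5}, for $t\ge t_2$ we have $u_i-\bar u_i=K_i\tilde x_i$, where $\tilde x_i=x_i-\bar x_i$. Subtracting (\ref{steady}) from (\ref{plant}) gives
\[
\tilde x_i(t+1)=(A_i+B_iK_i)\tilde x_i,\qquad e_i=(C_i+D_iK_i)\tilde x_i.
\]
This proves the statements about $e_i$. If $w$ is bounded, so are $\eta$, $\bar x_i$ and $\bar u_i$, and hence $x_i$ and $u_i$.
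\end{Proof}

For output feedback, also choose $L_i$ such that $A_i+L_iC_{mi}$ is Schur, and let
\begin{equation}\label{of}
\begin{aligned}
u_i&=K_i\xi_i+\big(\hat U_i(t)-K_i\hat X_i(t)\big)\eta_i\\
\xi_i(t+1)&=A_i\xi_i+B_iu_i+E_iJ\eta_i\\
&\quad+L_i(C_{mi}\xi_i+D_{mi}u_i+F_{mi}J\eta_i-y_{mi}).
\end{aligned}
\end{equation}

\begin{Theorem}\label{thm2}
Under Assumptions \ref{a1}, \ref{a2} and \ref{a4}, the output feedback law (\ref{obs}), (\ref{datareg}), (\ref{of}) solves Problem \ref{prob} with exponential convergence. If Assumption \ref{a5} also holds, the records have at most $M$ entries from time $t_0+M$ on, and the whole closed-loop state is bounded whenever $v$ is bounded and $S$ satisfies Assumption \ref{a3}.
\end{Theorem}

\begin{Proof}
Let $\tilde\xi_i=\xi_i-x_i$. For $t\ge t_2$ we have $J\eta_i=w$, and so
\begin{equation}\label{err}
\begin{aligned}
\tilde\xi_i(t+1)&=(A_i+L_iC_{mi})\tilde\xi_i\\
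\tilde x_i(t+1)&=(A_i+B_iK_i)\tilde x_i+B_iK_i\tilde\xi_i\\
e_i&=(C_i+D_iK_i)\tilde x_i+D_iK_i\tilde\xi_i.
\end{aligned}
\end{equation}
This cascade is exponentially stable. Boundedness of $x_i$, $\xi_i$ and $u_i$ follows as in Theorem \ref{thm1}. By Lemma \ref{l4}(ii), from time $t_0+M$ on the records consist of samples of $w$ of age at most $M$.
\end{Proof}

Next we show that the conditions on the network cannot be weakened. A follower might learn about $w$ through its own plant, so the converse concerns followers for which this is impossible.

\begin{Theorem}\label{thm3}
Suppose that, for all $i$, $E_i=0$, $F_{mi}=0$, $F_i$ has full column rank, and (\ref{rosen}) has full row rank at every root of unity. Under Assumptions \ref{a1} and \ref{a2}, Problem \ref{prob} is solvable if and only if Assumption \ref{a4} holds.

Moreover, suppose that some law (\ref{law}), with fixed initial values of all $x_i$ and $\zeta_i$, achieves $\lim_{k\to\infty}e_i(t_0+k)=0$ uniformly in $t_0$ for all $i$ and each periodic leader signal. Then Assumption \ref{a5} holds.
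\end{Theorem}

\begin{Proof}
Sufficiency is Theorem \ref{thm2}. For necessity, let $Z$ be the alias set of $w$ and $w'$. By Lemma \ref{l1}(i) and the rank condition, both signals are generated by matrices satisfying Assumption \ref{a3}.

Let $\mathcal I$ be an interval for which the set $\mathcal U$ of followers not reachable from $0$ in $\bigcup_{t\in\mathcal I}\cG^Z(t)$ is nonempty. Start the closed loop at $t_0=\min\mathcal I$, once with $w$ and once with $w'$, from the same $x_i$ and $\zeta_i$. During $\mathcal I$, a member of $\mathcal U$ hears only other members of $\mathcal U$ and, at instants where $w=w'$, the leader. By induction, $x_i$, $\zeta_i$, $u_i$ and $y_{mi}$ coincide in the two runs for all $i\in\mathcal U$. Hence
\[
e_i(t)-e_i'(t)=F_i(w(t)-w'(t)),\qquad t\in\mathcal I,\ i\in\mathcal U.
\]
The right side is a nonzero periodic sequence.

If Assumption \ref{a4} fails, $\mathcal I$ can be taken infinite, so one of the two errors does not tend to zero. If Assumption \ref{a5} fails, $\mathcal I$ can be taken arbitrarily long for one fixed $Z$, which excludes uniform convergence.
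\end{Proof}

We now turn Assumption \ref{a4} into explicit tests on the sets $\cT_i$. Let
\[
\nu=\begin{cases}2q-p,&\text{if $p$ and $q$ are both even},\\ 2q-p+1,&\text{otherwise}.\end{cases}
\]
We use Chebotarev's theorem \cite{tao}: for prime $m$, every square submatrix of the $m\times m$ discrete Fourier matrix is nonsingular. The trace argument in Part (i) is a vector version of the uncertainty principle of \cite{donoho}.

\begin{Theorem}\label{thm4}
(i) Assumption \ref{a4} holds if, for all $i$,
\[
\limsup_{n\to\infty}\frac{|\cT_i\cap[0,n-1]|}{n}>1-\frac1\nu .
\]
The constant is sharp, since $\Z\setminus\nu\Z$ is an alias set.

(ii) Let $m$ be prime. Assumption \ref{a4} holds if each $\cT_i$ contains all large integers of $2q-p+1$ residue classes modulo $m$. If $m>2q$, and $p\ge2$ or $q$ is even, it fails whenever some $\cT_i$ is contained in $2q-p$ such classes.

(iii) Assumption \ref{a4} holds for all $q\ge p$ if and only if each $\cT_i$ meets every residue class of every modulus.
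\end{Theorem}

\begin{Proof}
Let $d\ne0$ be a difference of two periodic leader signals. Shrink the sets of Lemma \ref{l1} so that they partition its spectrum $\Omega$. By (\ref{harm}), for every $\Omega'\subset\Omega$,
\begin{equation}\label{null}
\delta_{\Omega'}(d)\le\delta_{\Omega_1}(d)+|\Omega_0|+|\Omega_2|\le2q-p.
\end{equation}

Part (i). Let $d$ have period $m$ and be nonzero at $k$ instants per period. Let $n=|\Omega|$, and let $\kappa\ge1$ be the dimension of the subspace of $\mathbb C^m$ spanned by the components of $d$. Then $n\le2q-p+\kappa$ by (\ref{null}).

Let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors onto the vectors supported on those $k$ instants and onto the vectors with spectrum in $\Omega$. The matrix $\Pi_1\Pi_2\Pi_1$ is positive semidefinite, fixes the components of $d$, and has trace $kn/m$. Hence
\begin{equation}\label{unc}
\frac km\ge\frac\kappa n\ge\frac{\kappa}{2q-p+\kappa}\ge\frac1{2q-p+1}.
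\end{equation}

Suppose that $p$ and $q$ are even. Then $2q-p\ge2$, and (\ref{unc}) gives $k/m\ge1/(2q-p)$ unless $\kappa=1$ and $n=2q-p+1$. In that case (\ref{harm}) forces $|\Omega_1|=|\Omega_2|=q-p+1$ and $|\Omega_0|=p-1$. All three sizes are odd, so each of the three disjoint self-conjugate sets contains $1$ or $-1$. This is impossible. Thus, in all cases, every alias set has density at most $1-1/\nu$, and a set of larger upper density is rich.

For sharpness, let $d$ equal a fixed nonzero vector on $\nu\Z$ and zero elsewhere. Its spectrum consists of all $\nu$th roots of unity, with equal coefficients. Consider the sizes
\[
|\Omega_1|=|\Omega_2|=q-p+1,\qquad|\Omega_0|=\nu-2(q-p+1).
\]
The last is $p-2$ if $p$ and $q$ are even, and $p-1$ otherwise. Exactly one size is odd if $\nu$ is odd, and zero or two are odd if $\nu$ is even. Hence the $\nu$th roots of unity have a self-conjugate partition with these sizes. It satisfies (\ref{harm}), so $\Z\setminus\nu\Z$ is an alias set.

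Part (ii). Suppose that $d$ vanishes at all large integers of $k$ residue classes modulo $m$. Group the terms $d_\omega\omega^t$ by the value of $\omega^m$. As in (\ref{vanish}), each group vanishes on these classes. Take a nonempty group, with $n$ terms whose coefficients have rank $\kappa\ge1$. Up to row scaling, the $k\times n$ matrix $[\omega^r]$ is a submatrix of the Fourier matrix, so it has rank $\min\{k,n\}$. Its kernel has dimension at least $\kappa$. Thus $k\le n-\kappa\le2q-p$ by (\ref{null}), which proves the first statement.

For the second, fix $2q-p$ classes. Let $a$ be the even member of $\{q-p+1,q-p+2\}$, and let $\kappa=a-q+p$. The hypothesis gives $a\le q$, so $1\le\kappa\le p$. Since $m>2q$, there are disjoint self-conjugate sets $\Omega_1,\Omega_2,\Omega_0$ of $m$th roots of unity of sizes $a,a,q-a$. The real scalar sequences that have spectrum in their union and vanish on the given classes form a space of dimension at least $q+a-(2q-p)=\kappa$.

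Let the components of $d$ be $\kappa$ independent sequences of this space and $p-\kappa$ zeros. By Chebotarev's theorem, no nontrivial combination of these $\kappa$ sequences has spectrum in $\Omega_0\cup\Omega_2$, because this set has $q\le2q-p$ elements. So the coefficients of $d$ on $\Omega_1$ have rank $\kappa$, and likewise on $\Omega_2$. Thus (\ref{harm}) holds, and the given classes lie in an alias set.

Part (iii). A set that meets every residue class meets each of them infinitely often. The complement of an alias set contains a residue class, so such a set is rich for every $q$. Conversely, let $w$ equal a fixed nonzero vector on $r+m\Z$ and zero elsewhere. By Lemma \ref{l1}(i), $w$ is a leader signal when $q\ge p+m-1$. Taking $w'=0$ shows that the complement of $r+m\Z$ is then an alias set.
\end{Proof}

Under the condition of Part (iii), the bound $q$ can be dispensed with, at the cost of unbounded memory. Omit $\operatorname{trim}$ from (\ref{obs}). In the definitions of $\hat w_{i,t}$, $\eta_i$ and (\ref{datareg}), replace $q$ by the least order $q_i(t)\ge p$ for which $R_i(t)$ has an interpolant.

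\begin{Theorem}\label{thm5}
Let Assumptions \ref{a1} and \ref{a2} hold, and let each $\cT_i$ meet every residue class of every modulus. Then the law (\ref{of}), modified in this way, solves Problem \ref{prob} for all $q\ge p$ simultaneously. For the followers of Theorem \ref{thm3}, no law does so on any other network.
\end{Theorem}

\begin{Proof}
Stored entries are never changed, and only finitely many stamps are smaller than $t_0$. So all records of follower $i$ are interpolated by one sequence $w^*$ that equals $w$ from $t_0$ on. It is annihilated by $z^k\chi_S(z)$ for some $k$. Hence it is a leader signal with state $\col(w^*(t),\dots,w^*(t+k+q-1))$. Thus $q_i(t)$ is bounded. It is nondecreasing, so it eventually equals a constant $\bar q$.

By Theorem \ref{thm4}(iii) and Lemma \ref{l3}(i), $P_i(t)\cap[t_0,\infty)$ is eventually determining for the order $\max\{q,\bar q\}$. This gives (\ref{exact}). In particular, a tail of $w$ is a leader signal of order $\bar q$, so (\ref{phi}) holds on that tail with $\bar q$ in place of $q$. The proofs of Lemma \ref{l5} and of (\ref{err}) apply to this tail unchanged.

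The last statement follows from Theorems \ref{thm3} and \ref{thm4}(iii).
\end{Proof}

Finally, we consider noise. Let $\cS$ be a known compact set of nonsingular $q\times q$ matrices such that $(W,S)$ is observable for all $S\in\cS$. Signals generated by members of $\cS$ extend to $\Z$. The difference $d$ of two such signals is annihilated by a monic polynomial of degree $2q$ whose coefficients are bounded and whose constant term is bounded away from zero. Hence there are constants $c_n$, depending only on $n$ and $\cS$, such that
\begin{equation}\label{prop}
\|d(\tau)\|\le c_n\max_{0\le k<2q}\|d(s+k)\|,\qquad|\tau-s|\le n.
\end{equation}

Call a finite nonempty $P$ \emph{$\cS$-determining} if there is $c$ such that all these differences satisfy
\begin{equation}\label{sdet}
\max_{0\le k<2q}\|d(\min P+k)\|\le c\max_{\tau\in P}\|d(\tau)\|.
\end{equation}
This property passes to translates and, by (\ref{prop}), to finite supersets. Use it in $\operatorname{trim}$. If $P_i(t)$ is $\cS$-determining, let $\hat w_{i,t}$ be a least-squares fit to the record among the signals generated by $\cS$. Otherwise let $\hat w_{i,t}=0$. The fit exists, because (\ref{sdet}) with one signal equal to zero, together with observability and compactness, makes the cost coercive in the initial state uniformly over $\cS$.

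\begin{Theorem}\label{thm6}
Let Assumptions \ref{a1}, \ref{a2} and \ref{a5} hold, and let $\cS$ be as above. Suppose that (\ref{rosen}) is square and nonsingular for all $i$ at every eigenvalue of every member of $\cS$. Let each sample received from the leader and each measurement $y_{mi}$ carry an error of norm at most $\varepsilon$. Then the law (\ref{of}) with the least-squares observer achieves
\[
\limsup_{t\to\infty}\|e_i(t)\|\le\gamma\varepsilon
\]
for every $S\in\cS$, where $\gamma$ is independent of $S$, $\varepsilon$ and all initial conditions.
\end{Theorem}

\begin{Proof}
We first show that a rich set $\cT$ contains an $\cS$-determining set. Assume $\min\cT=0$. If no $\cT\cap[0,n]$ is $\cS$-determining, there are differences $d_n$, generated by $S_n,S_n'\in\cS$, such that
\[
\max_{0\le k<2q}\|d_n(k)\|=1,\qquad\max_{\tau\in\cT\cap[0,n]}\|d_n(\tau)\|\le\frac1n.
\]
Along a subsequence, $S_n$, $S_n'$ and the first $2q$ values of $d_n$ converge. By the recurrence, $d_n$ converges pointwise to a sequence $d\ne0$ that vanishes on $\cT$.

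Each $d_n$ satisfies (\ref{quasi}) with some $x_n,x_n'$. The left sides converge and the limiting pairs are observable, so $x_n$ and $x_n'$ converge as well. Thus $d$ satisfies (\ref{quasi}) with the limiting matrices, and it vanishes for $t\ge2q$ by Lemma \ref{l2}. These matrices are nonsingular, so $d=0$, a contradiction.

The proof of the statement about $P_i(t)$ in Lemma \ref{l4}(ii) used only Lemma \ref{l3}(i) and closure under translates and supersets. Hence there is $M$ such that $P_i(t)$ is an $\cS$-determining subset of $[t-M,t-1]$ for all $t\ge t_0+M$.

Fix such a $t$, let $\hat S\in\cS$ generate $\hat w_{i,t}$, and now let $d=\hat w_{i,t}-w$. Since $w$ competes in the fit, $\|d(\tau)\|\le2\sqrt M\varepsilon$ on $P_i(t)$. There are finitely many possible sets $P_i(t)-t$. So (\ref{sdet}) and (\ref{prop}) give
\[
\Delta:=[d(t)\ \cdots\ d(t+2q-1)]=O(\varepsilon).
\]
Here and below, the implied constants depend only on $\cS$, $M$, the plants and the gains.

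Both $S$ and $\hat S$ satisfy Assumption \ref{a3}. By the first two paragraphs of the proof of Lemma \ref{l5}, applied to $\hat w_{i,t}$, the pair $(\hat X_i(t)\hat\eta_{i,t},\hat U_i(t)\hat\eta_{i,t})$ satisfies (\ref{steady}) on $[t,\infty)$ with $\hat w_{i,t}$ in place of $w$. Let
\[
\theta(\tau)=\begin{bmatrix}\hat X_i(t)\\ \hat U_i(t)\end{bmatrix}\hat\eta_{i,t}(\tau)-\begin{bmatrix}X_i\\U_i\end{bmatrix}v(\tau)
\]
and $\Theta=[\theta(t)\ \cdots\ \theta(t+2q-1)]$. The sequence $\theta$ is annihilated by $\chi_S(z)\chi_{\hat S}(z)$. Hence shifting $\Theta$ by one step gives $\Theta\Psi$, where $\Psi$ is the companion matrix of this polynomial. Therefore
\[
\begin{bmatrix}I&0\\0&0\end{bmatrix}\Theta\Psi-\begin{bmatrix}A_i&B_i\\C_i&D_i\end{bmatrix}\Theta=\begin{bmatrix}E_i\\F_i\end{bmatrix}\Delta .
\]
Triangularizing $\Psi$ and using the nonsingularity of (\ref{rosen}) shows that the operator acting on $\Theta$ is invertible. Its inverse is continuous on the compact set $\cS\times\cS$. Thus $\theta(t)=O(\varepsilon)$.

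With $\tilde x_i=x_i-X_iv$, we have
\[
u_i-U_iv=K_i(\tilde x_i+\tilde\xi_i)+[-K_i\ \ I]\theta(t)
\]
and $J\eta_i-w=d(t)$. Consequently, the equations (\ref{err}) hold for $t\ge t_0+M$ with additive terms $O(\varepsilon)$, which include the error in $y_{mi}$. The exponential stability of (\ref{err}) completes the proof.
\end{Proof}

\begin{Remark}
Theorem \ref{thm6} needs no excitation, and its bound does not depend on the size of $v$. In particular, the regulated outputs stay bounded under noise even when the leader grows exponentially.
\end{Remark}

\section{An Example}

We revisit the four followers of \cite{huang}, for which $p=q=2$ and
\[
A_i=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B_i=\begin{bmatrix}0\\1\end{bmatrix},\quad E_i=\begin{bmatrix}0&2i-1\\0&1\end{bmatrix},
\]
with $C_i=[1\ \ 0]$, $D_i=0$ and $F_i=[-1\ \ 0]$. The edges are $(0,1)$, $(1,2)$, $(2,3)$, $(3,4)$, $(3,1)$ and $(4,3)$. In \cite{huang}, $S$ is a rotation by $\pi/4$ and is given to follower $1$.

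The matrix (\ref{rosen}) has determinant $1$ for all $\lambda$, so every $S\in\R^{2\times2}$ satisfies Assumption \ref{a3}. Take $K_i=0$. Since $r_i=i$ and $A_i^2=0$, Lemma \ref{l4}(iii) and the proof of Theorem \ref{thm1} give
\[
e_i(t)=0,\qquad t\ge t_0+i+4,
\]
for every $S$ and all initial conditions.

Next, let the edge $(0,1)$ be present only when $t\equiv0,1,3\pmod 7$. Three consecutive samples are then never available. Nevertheless, Assumption \ref{a4} holds by Theorem \ref{thm4}(ii), and so does Assumption \ref{a5}, because the network is periodic. The same law again drives every $e_i$ to zero in finite time.

If the edge is present only when $t\equiv0,1\pmod7$, the network is still jointly connected. However, the two leaders
\[
S_k=\begin{bmatrix}0&-1\\1&2\cos\frac{2\pi k}{7}\end{bmatrix},\quad v(0)=\begin{bmatrix}1\\0\end{bmatrix},\quad k=1,2,
\]
have period $7$, agree at $t=0,1$, and differ at $t=2$. By Theorem \ref{thm3}, no control law on this network solves the problem for the followers $x_i(t+1)=u_i$, $y_{mi}=x_i$, $e_i=x_i-v$.

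Finally, let the edge be present only at the instants $n!+n$, $n\ge1$. These meet every residue class, since $n!+n\equiv n\pmod m$ for $n\ge m$. On this very sparse network, Theorem \ref{thm5} applies to leaders of every order.

\section{Conclusion}

In this paper, we have characterized the switching networks over which cooperative output regulation can be guaranteed, for all stabilizable and detectable followers with solvable regulator equations, when the discrete-time linear leader is unknown and transmits only its output. The only obstruction is aliasing between periodic leaders, and the eigenvalues of the actual leader need no restriction in modulus.

Two questions remain open. One is whether the interpolation step admits an efficient recursive form on irregular networks. The other is to find the exact condition for a given group of followers that can also sense the leader through their own plants.

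\end{document}
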